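# Capacity selection for a warm/cold process: sharp bounds on the departure from unimodality

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a process must pay for unused capacity in order to stay warm, more capacity can mean more cost. We ask how far the optimal lot sizing cost $V(R)$ can be from unimodal in the capacity $R$. Suppose that costs are stationary, the unit warming cost is at most the unit holding cost, and the warm threshold is set at the point of indifference. We prove that $V(R)\le V(r)+V(R')$ for all demands and all feasible capacities $r<R<R'$. With time-varying holding costs and any threshold that is non-decreasing in the capacity, we prove $V(R)\le V(r)+2V(R')$. Thus $V$ is unimodal up to a factor of 2 in the first setting and 3 in the second, and both factors are best possible. If, in the first setting, the fixed warm setup cost is zero, an optimal capacity for an $N$-period problem is one of at most $N$ numbers that depend on the demands alone. It can then be found in $O(N^2)$ time, although $V$ may have $\Omega(N)$ local minima.

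## 1. Introduction

A furnace that works through most of a period can be kept warm for the next one, which avoids a costly restart. A larger furnace finishes the same lot sooner and is more expensive to keep warm. Its size therefore affects operating cost in two ways: too little capacity forces early production, and too much makes warm setups uneconomical.

Toy and Berk (2006) introduced a dynamic lot sizing model for such a process. They derived structural properties of optimal plans at a given capacity, and an $O(N^3)$ algorithm for zero warm setup costs. They then evaluated one demand series on a grid of capacities. The resulting curve had bumps, but its overall trend looked convex. This raises the question studied here: *is that trend a property of the model, and how high can the bumps be?*

Later work on the model treats lost sales (Berk *et al.*, 2008) and forward heuristics (Toy and Berk, 2013). Exact algorithms for related models take the capacities or cost breakpoints as data. These include models with start-up costs (Karmarkar *et al.*, 1987) and with piecewise concave costs (Koca *et al.*, 2014; Papadopoulos, 2026).

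The closest work on choosing a capacity is that of Atamtürk and Hochbaum (2001), who give polynomial algorithms for joint capacity acquisition and lot sizing. We borrow their idea of confining the optimal capacity to a finite set computed from the demands. In their models, however, extra capacity never raises the operating cost. To our knowledge, no bound on the bumps, and no exact method for optimizing over all capacities, has been given for a warm/cold process.

Under the assumptions summarized in the abstract, we: (i) prove two sharp inequalities relating the costs at three capacities; (ii) deduce that the curve is approximately unimodal, and show that it need not be approximately convex; and (iii) solve the capacity selection problem exactly for zero warm setup costs. The inequalities come from merging a plan for a small process with a plan for a large one.

Section 2 states the model. Section 3 presents the structural results, and Section 4 gives the algorithm and some examples. Section 5 lists open questions. The longer proofs are in the Appendices.

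## 2. Model: Assumptions and formulation

Demands $D_1,\dots,D_N\ge0$ must be met without shortages. Write $\bar D_t=D_1+\dots+D_t$, and assume $\bar D_N>0$. The following data are the same in all periods: the capacity $R$, the cold setup cost $K$, the warm setup cost $k\in[0,K]$, and the unit warming cost $\omega\ge0$. Put $G=K-k$. The unit holding cost in period $t$ is $h_t\ge0$. We omit unit production costs, which can be absorbed into the $h_t$ in the usual way.

A *plan* consists of a set $O\subseteq\{1,\dots,N\}$ of periods in which the process is *on*, and lots $x_t\in[0,R]$ that vanish outside $O$. Cumulative production $X_t=x_1+\dots+x_t$ must satisfy $X_t\ge\bar D_t$ and $X_N=\bar D_N$. The inventory is $y_t=X_t-\bar D_t$. A lot of size $R$ is *full*.

A *threshold rule* is a non-decreasing function $Q$ with $0\le Q(R)\le R$. Define

$$
\varphi_R(x)=\begin{cases}G,&x<Q(R),\\ \min\{G,\ \omega(R-x)\},&x\ge Q(R).\end{cases}
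$$

The *entry charge* $e_t$ is zero if $t\notin O$. For $t\in O$, it is $\varphi_R(x_{t-1})$ if $t-1\in O$, and $G$ otherwise. In particular, entry after a full lot is free. The cost of the plan is

$$
C_R(x)=k|O|+\sum_t e_t+\sum_t h_ty_t. \tag{1}
$$

Let $V(R)$ be the minimum of (1). It is attained because $\varphi_R$ is lower semicontinuous.

Toy and Berk (2006) compare two rules. The *warm-only-if-at-capacity rule* is $Q(R)=R$. The *indifference rule* is $Q(R)=[R-G/\omega]^+$, with $Q=0$ if $\omega=0$. The latter is the cheapest rule, and it gives

$$
\varphi_R(x)=\min\{G,\ \omega(R-x)\}. \tag{2}
$$

For positive thresholds at or above the point of indifference, (1) is their model. A zero threshold, which occurs in their experiments, allows an idle process to stay warm. We charge for every such idle period. Their Wagner–Whitin cost condition implies $\omega\le h_t$.

Define the *peak rates*

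$$
\rho_t=\max_{t\le l\le N}\frac{D_t+\dots+D_l}{l-t+1},\qquad t=1,\dots,N.
$$

A plan exists exactly when $R\ge\rho_1$. All capacities below lie in this range.

Finally, for a set $O$, define

$$
P_N=\bar D_N,\qquad P_{t-1}=\max\{\bar D_{t-1},\ P_t-R\,\mathbf 1[t\in O]\}. \tag{3}
$$

Suppose that a sequence $X$ satisfies $X_0=0$, $X\ge\bar D$ and $X_t-X_{t-1}\le R\,\mathbf 1[t\in O]$. Backward induction gives $P\le X$, so $P_0=0$. Hence $P$ is the cumulative production of a plan, which we call the *latest plan* for $O$.

## 3. Structural results

Our main result covers the optimal-threshold setting of the experiments of Toy and Berk (2006), and also allows positive warm setup costs.

**Theorem 1.** (*Three-capacity theorem.*) *Assume the indifference rule and $h_t=h\ge\omega$ for all $t$. For all demands, all $0\le k\le K$ and all feasible $r<R<R'$,*

$$
V(R)\le V(r)+V(R').
$$

*Proof.* See Appendix B. ∎

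The inequality is sharp for every ratio $\omega/h\in(0,1]$.

**Proposition 1.** *In the setting of Theorem 1, fix $k=0$, $K>0$ and $0<\omega\le h$. Neither coefficient on the right-hand side can be reduced, and $V(R)/\max\{V(r),V(R')\}$ can be arbitrarily close to 2.*

*Proof.* Let $\delta=K/\omega$, $r>\delta$, $R=r+\delta$ and $R'=2r$. Take the demands $0,2r$, followed by $n+1$ demands equal to $r$. Producing full lots throughout gives $V(r)\le K+hr$. Lot-for-lot production gives $V(R')\le(n+1)K$.

At capacity $R$ we have $y_1\ge r-\delta$. We claim that $e_t+hy_{t-1}\ge K$ in each of the last $n$ periods. If $t$ is off, then $hy_{t-1}\ge hr>K$. If $t$ is on and $e_t<K$, then $y_{t-1}\ge x_{t-1}-r$ gives

$$
e_t+hy_{t-1}\ge\omega(R-x_{t-1}+y_{t-1})\ge\omega(R-r)=K.
$$

Thus $V(R)\ge h(r-\delta)+nK$. Letting $r$ and $n$ grow separately proves the first assertion. Letting them grow with $hr=nK$ proves the second. ∎

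By *unimodal* we mean quasi-convex. Write $V^*=\inf_R V(R)$.

**Corollary 1.** *In the setting of Theorem 1:*

(i) *There is a unimodal function $U$ with $U\le V\le U+V^*\le2U$. The factor 2 is best possible.*

(ii) *There is no constant $c$ such that every instance admits a convex $U$ with $U\le V\le cU$.*

*Proof.* (i) Set

$$
U(R)=\max\Big\{\inf_{r\le R}V(r),\ \inf_{R'\ge R}V(R')\Big\}. \tag{4}
$$

This is the maximum of a non-increasing and a non-decreasing function, so it is unimodal. The smaller of the two infima is $V^*$, so Theorem 1 gives the upper bound. Any unimodal minorant of $V$ is at most $\max\{V(r),V(R')\}$ at $R$. Sharpness therefore follows from Proposition 1.

(ii) Delete the first two periods from the instance in Proposition 1. Then $V(r)=K$, $V(r+\delta)\ge nK$, and $V\le(n+1)K$ on $[r,\infty)$. A convex minorant is bounded above on this half-line. It is thus non-increasing and never exceeds $K$. ∎

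In particular, as one moves from any capacity toward an optimal one, the cost never exceeds its starting value by more than the optimal cost.

### 3.1. *A digression: Other thresholds and holding costs*

The next result needs no relation between warming and holding costs.

**Theorem 2.** *For any threshold rule, any $h_t\ge0$, $\omega\ge0$ and $0\le k\le K$, and all feasible $r<R<R'$,*

$$
V(R)\le V(r)+2V(R').
$$

*Hence the unimodal function* (4) *satisfies $U\le V\le3U$. Both coefficients and the factor 3 are best possible, already for $k=0$ and $Q(R)=R$ with time-varying holding costs.*

*Proof.* See Appendix B. ∎

### 3.2. *Zero warm setup costs*

Assume now that $k=0$, that the indifference rule is used, and that $h_t\ge\omega$ for all $t$. Let $L$ be the latest plan for $O=\{1,\dots,N\}$, and put $d_t=L_t-L_{t-1}$. These are the smoothed demands of Bitran and Yanasse (1982). Define

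$$
H(u,v)=\sum_{t=u}^{v-1}h_t(L_{v-1}-\bar D_t).
$$

Form a network on the nodes $1,\dots,N+1$ as follows.

- For $u<v$, there is a *cold arc* $(u,v)$ of length $K+H(u,v)$.
- For $u<N$, there is a *warm arc* $(u,u+1)$ of length $\omega(R-d_u)+H(u,u+1)$.
- Node $u$ is a *source* if $L_{u-1}=0$.

Toy and Berk (2006, Theorem 4) show that, after smoothing, cold setups are made with zero inventory. Under the indifference rule this extends to all setups, which gives the following lemma.

**Lemma 1.** *Under these assumptions, $V(R)$ is the length of a shortest path from a source to $N+1$.*

*Proof.* See Appendix B. ∎

Let $q_1<\dots<q_m$ be the distinct peak rates that are at least $\rho_1$. Thus $m\le N$, $q_1=\rho_1$ and $q_m=\max_tD_t$.

**Theorem 3.** (*Peak rate theorem.*) *Assume $k=0$, the indifference rule, and $h_t\ge\omega$ for all $t$. Then:*

(i) *$V$ is concave on each interval $[q_i,q_{i+1}]$, and is concave and non-decreasing on $[q_m,\infty)$.*

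(ii) *Every strict local minimizer of $V$ is one of the $q_i$.*

(iii) *For any concave non-decreasing acquisition cost $F$, some $q_i$ minimizes $V+F$.*

*Proof.* By (3), $L_t=\max_{l\ge t}\{\bar D_l-(l-t)R\}$. Therefore $L_{t-1}=\bar D_{t-1}$ if $R\ge\rho_t$, and $L_{t-1}=L_t-R$ if $R\le\rho_t$. It follows that every $L_t$, and hence every arc length, is affine in $R$ on $[q_i,q_{i+1}]$.

Node $u$ is a source exactly when $\bar D_{u-1}=0$ and $R\ge\rho_u$. So on $[q_i,q_{i+1})$, the function $V$ is the minimum of a fixed finite family of affine functions. New sources at $q_{i+1}$ can only lower the value at that endpoint, which preserves concavity.

For $R\ge q_m$ we have $L=\bar D$. The sources are then fixed, and all arc lengths are affine and non-decreasing. This proves (i), and (ii) and (iii) follow. ∎

The assumption $k=0$ is needed. For the demands $(1,1)$ and $k=K>h$, the only peak rate is 1, but $V(2)=K+h<2K=V(1)$.

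## 4. Computational results

### 4.1. *Solution algorithm*

**Theorem 4.** *Under the assumptions of Theorem 3, a capacity minimizing $V+F$ and an optimal plan for it can be found with $O(N^2)$ arithmetic operations and at most $N$ evaluations of $F$.*

*Proof.* Computing the peak rates takes $O(N^2)$ operations. It remains to evaluate each $V(q_i)$ in $O(N)$ operations.

Compute $L$ from (3), and let $f(v)$ be the distance from the sources to $v$. Put $\bar h_t=\sum_{j\le t}h_j$ and $w_t=\sum_{j\le t}h_j\bar D_j$. The best path entering $v$ by a cold arc has length

$$
K+\bar h_{v-1}L_{v-1}-w_{v-1}+\min_{u<v}\{f(u)+w_{u-1}-\bar h_{u-1}L_{v-1}\}.
$$

The minimum is over lines inserted in order of slope and queried at non-decreasing arguments. The standard lower-envelope method (Wagelmans *et al.*, 1992) handles all insertions and queries in $O(N)$ operations. At most one warm arc enters each node. The proof of Lemma 1 converts the shortest path into a plan. ∎

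### 4.2. *Numerical examples*

All examples have $k=0$ and, unless stated otherwise, use the indifference rule. Their costs follow from Lemma 1.

#### 4.2.1. *Sensitivity*

*There can be linearly many local minima.* Take $h=2$, $\omega=1$, $K=10n$ and $M=100n$. The demand series consists of:

- the triples $(M+2i+1-K,\ M+2i+1-K,\ M+2i)$ for $i=1,\dots,n$;
- then $n+1$ copies of $(M-2K,\ M+2n+1,\ M)$;
- then one demand $M$.

Thus $N=6n+4$. Let $R=M+z$ with $0\le z\le2n+1$. Every smoothed demand exceeds $K$, so a shortest path visits every node.

The $i$th triple of the first kind contributes $2K-2[2i+1-z]^++|z-2i|$. Each triple of the second kind contributes $K+4n+2-z$. The total slope is $+1$ on the intervals $(2i,2i+1)$, $i=1,\dots,n$, and $-1$ elsewhere. Hence each capacity $M+2i$ is a strict local minimizer.

*Theorem 1 does not extend to arbitrary holding costs $h_t\ge\omega$.* Take $K=4$ and $\omega=1$. Repeat $n$ times the demands $(2,1,0,4)$ with holding costs $(1,100,1,100)$. The lots $(2,1,2,2)$ give $V(2)\le4+3n$, and the lots $(3,0,0,4)$ give $V(4)\le4+5n$.

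At $R=3.9$ the smoothed demands are $(2,1,0.1,3.9)$. A shortest path visits the first and third node of every cycle, since splitting a cold arc there saves more than $K$. Hence $V(3.9)=4+(4.8+3.9)n$. This exceeds $V(2)+V(4)$ for $n\ge6$.

#### 4.2.2. *Managerial implications*

Toy and Berk (2006) observed in their data that the optimal capacity lay below the largest lot of the Wagner and Whitin (1958) solution. Theorem 3 proves the weak form of this inequality under its assumptions, because that lot is at least $\max_tD_t$.

They also observed that the optimal capacity rose as $\omega$ fell, and that it exceeded the best capacity under the rule $Q(R)=R$. Neither observation holds in general. Take $K=h=1$ and the demands $(10,0,20)$, followed by 21 demands of 9. The candidates are 10 and 20. For $0<\omega<1$,

$$
V(10)=11+20\omega,\qquad V(20)=1+\min\{1,30\omega\}+20\min\{1,11\omega\}.
$$

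| $\omega$ | $V(10)$ | $V(20)$ | Best candidate |
|---|---|---|---|
| 0.01 | 11.2 | 3.5 | 20 |
| 0.1 | 13 | 22 | 10 |
| 0.9 | 29 | 22 | 20 |

So the optimal capacity is not monotone in $\omega$.

Under the rule $Q(R)=R$, capacity 20 costs at most 22. Capacity 10 costs at least 31, because $e_1=1$, $y_2\ge10$, and $e_t+y_{t-1}\ge1$ in each of the last 20 periods. That rule therefore selects a capacity above 10, which is the true optimum for $\omega=0.1$.

## 5. Conclusions and future work

The cost–capacity curve of a warm/cold process can have many local minima and can be far from convex. With stationary setup and warming costs and a non-decreasing threshold rule, it is nevertheless within a factor of 3 of a unimodal curve. In the setting of Theorem 1 the factor is 2. Both factors are sharp.

We have not determined the best factor in two intermediate cases: the rule $Q(R)=R$ with stationary holding costs, and the indifference rule with time-varying $h_t\ge\omega$. It lies between 2 and 3 in both, since the instance in Proposition 1 works for either rule. It is also open whether, in the setting of Theorem 1, the *sum* of all the rises on the way to an optimal capacity is at most $V^*$.

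## Appendices

### Appendix A: Merging two plans

Fix any threshold rule and feasible capacities $r<R<R'$. Let $a$ and $b$ be optimal plans for $r$ and $R'$. Denote their on-sets by $O_a,O_b$, their cumulative productions by $A,B$, and their entry charges by $e^a,e^b$. We construct a plan $x$ for capacity $R$ in two stages.

*Stage 1: follow $b$ as closely as the capacity permits.* Let $\kappa_t=R\,\mathbf 1[t\in O_a\cup O_b]$, and let $P$ be the latest plan for $O_a\cup O_b$ at capacity $R$. Then $P\le A$. Define

$$
Z_0=0,\qquad Z_t=\min\{\max(B_t,P_t),\ Z_{t-1}+\kappa_t\},\qquad z_t=Z_t-Z_{t-1}.
$$

By induction, $0\le z_t\le\kappa_t$ and $P\le Z\le\max(B,P)\le\max(A,B)$. Moreover,

$$
Z_t<B_t\ \Longrightarrow\ z_t=\kappa_t, \tag{5}
$$

$$
Z_{t-1}>B_{t-1}\ \Longrightarrow\ z_t=\kappa_t\ \text{ and }\ Z_t\le A_t. \tag{6}
$$

Implication (5) is immediate. In (6), the hypothesis forces $Z_{t-1}=P_{t-1}>\bar D_{t-1}$. Then (3) gives $P_t=P_{t-1}+\kappa_t$, so $Z_t=P_t$.

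*Stage 2: close up the lots.* A *gap* is a pair $(g,v)$ of consecutive elements of $O_b\cup\{0,N+1\}$ with $v\ge g+2$. Its *level* is $\lambda=B_g=\dots=B_{v-1}$. A positive lot $z_t$ with $g<t<v$ is called

- *early* if $Z_t\le\lambda$;
- *late* if $Z_{t-1}\ge\lambda$;
- *crossing* otherwise.

The early lots come first, then at most one crossing lot, and then the late lots.

Keeping their order, move the early lots to consecutive periods starting at $g+1$. Move the late lots to consecutive periods ending at $v-1$. Leave a crossing lot in place. Do this in every gap, call the result $x$, and set $O=O_b\cup\{t:x_t>0\}$. For a gap, write $E=\sum_{t=g+1}^{v}e_t$ for the entry charges of $x$, with $e_{N+1}=0$.

**Lemma 2.** *The pair $(O,x)$ is a plan for capacity $R$, with the following properties.*

(i) *$X\le\max(A,B)$. Strictly inside each gap, $x$ has no more on-periods than $a$.*

(ii) *If $t\in O_b$ and $t-1\in O_b\cup\{0\}$, then $e_t\le e^b_t$.*

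(iii) *A gap with $v=N+1$ has $E=0$. Every other gap has $E\le2G$, and one of the following holds.*

- (a) *There is no crossing or late lot, and $E\le G$.*
- (b) *There is a crossing lot in a period $\tau$, and $E\le e_\tau+G$.*
- (c) *There are late lots but no crossing lot. Let the first have size $p$ and be placed in period $s$. Then $E=e_s+e_{s+1}$, $e_{s+1}=\varphi_R(p)$, $x_{s+1}=\dots=x_v=R$ and $X_v\le A_v$. If $p<R$, then $X_{s-1}=\lambda$.*

*Proof.* Let $t$ lie in a gap. If $Z_t<\lambda$, only early lots of the gap have been made by time $t$, in either $z$ or $x$. Hence $Z_t\le X_t\le\lambda$. If $Z_t\ge\lambda$, all early and crossing lots have been made in both, so $\lambda\le X_t\le Z_t$.

Thus $X_t$ always lies between $Z_t$ and $B_t$. This gives feasibility and the bound in (i). Positive lots of $z$ inside a gap occur only in $O_a$, which gives the count in (i).

For (ii), both charges are $G$ if $t=1$. Otherwise, if $z_{t-1}=R$, then $e_t=0$. If $z_{t-1}<R$, then (5) and (6) give $Z_{t-1}\ge B_{t-1}$ and $Z_{t-2}\le B_{t-2}$. Hence $z_{t-1}\ge b_{t-1}$. Since $Q(R)\le Q(R')$, we obtain $\varphi_R(z_{t-1})\le\varphi_{R'}(b_{t-1})$.

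For (iii), implications (5) and (6) yield four facts.

- Every early lot except possibly the last is full. So is every late lot except possibly the first.
- If there is a crossing lot, all early and late lots are full.
- If there is an early lot, then $Z_g<\lambda$, so $g\ge1$ and $z_g=R$.
- If there is a crossing or late lot, then $Z_{v-1}>\lambda$, so $v\le N$, $z_v=R$ and $Z_v\le A_v$.

Consequently, early lots have no entry charge in $x$. In case (a), only $v$ can be charged. In case (b), only $\tau$ and the next on-period can be charged. In case (c), only $s$ and $s+1$ can be charged. Finally, by (6), a late lot that is not full starts exactly at level $\lambda$. ∎

### Appendix B: Proofs

**Proof of Theorem 2.** By Lemma 2(i), $|O|\le|O_a|+|O_b|$, and the inventory of $x$ is at most the sum of the inventories of $a$ and $b$. Plan $b$ pays $G$ at the end of every gap with $v\le N$. By parts (ii) and (iii), $x$ therefore pays at most twice the entry charges of $b$. Hence $C_R(x)\le C_r(a)+2C_{R'}(b)$.

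For sharpness, take $k=0$, $K=1$ and $Q(R)=R$. Let $0<\varepsilon\le1/2$ and $\mu>0$, and repeat the demands $(0,2,1)$ $n$ times. The holding cost is $\mu$ in period 1, zero in the first period of each later cycle, and $(2n+\mu)/\varepsilon$ in all other periods. Full production gives $V(1)\le1+\mu$. Lot-for-lot production gives $V(2)\le n$.

Consider a plan for $R=1+\varepsilon$ that costs less than $2n+\mu$. Its inventory after the second and third periods of every cycle is below $\varepsilon$. So the third lot of each cycle is positive and not full. The first two lots have a sum in $(2-\varepsilon,2+\varepsilon)$, so both are positive and at least one is not full.

There are thus at least $2n$ positive lots that are not full. After each of them, the next on-period, if there is one, is cold. The first on-period is cold as well. Since $y_1\ge1-\varepsilon$, we obtain

$$
V(1+\varepsilon)\ge2n+(1-\varepsilon)\mu .
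$$

Let $\varepsilon\to0$. Letting $n$ and $\mu$ grow separately shows that both coefficients are sharp. Letting $\mu=n\to\infty$ shows that the factor 3 is sharp. ∎

For Theorem 1 it is convenient to allow negative lots. A *relaxed plan* is defined like a plan, except that the only restriction on lots is $x_t\le R\,\mathbf 1[t\in O]$. Its cost is given by (1) and (2).

**Lemma 3.** *Under the indifference rule with $h_t\ge\omega$, every relaxed plan costs at least $V(R)$.*

*Proof.* Fix $O$. For each on-period, fix the expression, $G$ or $\omega(R-X_{t-1}+X_{t-2})$, that gives its entry charge in the relaxed plan. The resulting function of $X$ is affine, and the coefficient of $X_t$ is at least $h_t-\omega\ge0$. Replacing $X$ by the latest plan for $O$ therefore does not increase it. The function is an upper bound on the true cost of that plan. ∎

**Proof of Theorem 1.** We compare the merged plan $x$ with $a$ and $b$ gap by gap, and repair it where it is too expensive.

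*Step 1: accounting.* Consider a gap with $v\le N$. Let $j\ge0$ be the number of on-periods of $a$ strictly inside it, minus the corresponding number for $x$. Define the *balance* of the gap by

$$
\Gamma=kj+G+\sum_{t=g+1}^{v}e^a_t+h\sum_{t=g}^{v-1}\big(\max(A_t,\lambda)-X_t\big)-E.
$$

All terms other than $-E$ are non-negative. For every $t$ we have $A_t+B_t-\bar D_t-X_t\ge\max(A_t,B_t)-X_t\ge0$. Lemma 2 therefore gives

$$
C_R(x)\le C_r(a)+C_{R'}(b)-\sum_{\text{gaps with }v\le N}\Gamma. \tag{7}
$$

For each gap with $\Gamma<0$, we shall modify the relaxed plan so that its cost changes by at most $\Gamma$. The theorem then follows from (7) and Lemma 3.

*Step 2: the form of a gap with $\Gamma<0$.* Here $E>G$, so case (a) of Lemma 2 is excluded. Since $E\le2G$, we have $e^a_t<G$ for $g<t\le v$. Thus $a$ never switches from off to on in these periods. The gap contains a positive lot of $z$, so $a$ is on somewhere inside it. It follows that $O_a\cap[g,v]$ is an interval starting at $g$, and that $g\ge1$.

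In case (b), $a$ would be on throughout $[g,\tau]$. By (5), the lots $z_g,\dots,z_{\tau-1}$ would be full, and Stage 2 would not move them. Then $e_\tau=0$ and $E\le G$, a contradiction. So case (c) holds, with $p<R$ and

$$
E\le G+\omega(R-p). \tag{8}
$$

If $a$ were off in period $v$, then $A_{v-1}=A_v\ge X_v=X_{v-1}+R$. The holding term of $\Gamma$ would be at least $hR$, and (8) would give $\Gamma\ge0$. Hence $a$ is on throughout $[g,v]$, and $e^a_{t+1}=\omega(r-a_t)$ for $g\le t<v$.

*Step 3: estimates.* Let $u\ge g$ be the last on-period of $x$ before $s$. Then $X_t=\lambda$ for $u\le t<s$, and $X_s=\lambda+p$. Put

$$
n=s-u-1,\quad \Delta=R-r,\quad \alpha_t=A_t-\lambda,\quad \eta=[\alpha_{s-1}]^+,\quad \beta=\sum_{t=u}^{s}(r-a_t).
$$

Since $A_s\ge A_v-(v-s)r$ and $A_v\ge X_v=X_s+(v-s)R$, we have

$$
\alpha_s\ge p+\Delta. \tag{9}
$$

Keeping only some of the terms of the balance, and using $h\ge\omega$, gives

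$$
\Gamma\ge kn+G+\omega(\beta+\eta+\alpha_s-p)-E. \tag{10}
$$

Because $\Gamma<0$, inequalities (8)–(10) imply $\beta+\eta<R-\alpha_s\le r-p$. For $u\le t\le s-2$, it follows that

$$
\alpha_t=\alpha_{s-1}-\sum_{i=t+1}^{s-1}a_i\le\eta+\beta-(s-1-t)r<-p-(s-2-t)r. \tag{11}
$$

Also $\Delta\le\alpha_s\le\eta+r$ and $\eta<r$. Therefore

$$
\Delta-r\le\eta\qquad\text{and}\qquad\Delta<2r. \tag{12}
$$

*Step 4: repair.* Both repairs below may lower $X_{u-1}$ by some $\theta\ge0$, to a value no smaller than $A_{u-1}$. This saves $h\theta$ in holding cost and raises $e_u$ by at most $\omega\theta$, so we omit these two changes. It also lowers $x_{u-1}$, which a relaxed plan permits. If $u=1$, then $\theta=0$. Primes denote values after the repair.

*Case $n=0$.* Here $s=u+1$. Set

$$
X'_{u-1}=\min\{X_{u-1},\ \max(A_{u-1},\lambda-R)\}.
$$

Then $x'_u\le R$. By (9),

$$
R-x'_u\le[R+\alpha_{u-1}]^+=[\Delta+(r-a_u)+\alpha_{s-1}]^+\le\alpha_s-p+\beta+\eta.
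$$

Thus $e'_s+e'_{s+1}\le G+\omega(\alpha_s-p+\beta+\eta)$. By (10), the cost changes by at most $\Gamma$.

*Case $n\ge1$.* Set

$$
X'_{u-1}=\min(X_{u-1},A_{u-1}),\qquad X'_t=A_t\quad(u\le t\le s-2),
$$

$$
X'_{s-1}=\min(\lambda+p,\ A_{s-2}+R).
$$

Switch on the periods $u+1,\dots,s-1$, and switch off $s$ if $x'_s=0$. This gives a relaxed plan, for the following reasons.

- All new cumulative values cover demand. In particular, $X'_{s-1}\ge\min(B_{s-1},A_{s-1})$.
- We have $x'_u=\max(a_u,A_u-X_{u-1})\le R$, because (11) gives $A_u<\lambda=X_u$.
- We have $x'_t=a_t$ for $u<t\le s-2$, and $x'_{s-1}\le R$.
- By (9), $x'_s\le[A_s-A_{s-2}-R]^+\le R$.

For $u\le t\le s-2$ we have $x'_t\ge a_t$, so $e'_{t+1}\le\omega(\Delta+r-a_t)$. Period $s$ is either off or follows a full lot, so $e'_s=0$. Also $e'_{s+1}\le G$.

By (11), the holding cost in periods $u,\dots,s-1$ changes by at most

$$
h\Big(p+\sum_{t=u}^{s-2}\alpha_t\Big)\le-hr\sum_{i=1}^{n-1}i\le-\omega r\sum_{i=1}^{n-1}i .
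$$

The total change in cost is therefore at most

$$
kn+G-E+\omega\Big(\beta+\Delta+\sum_{i=1}^{n-1}(\Delta-ir)\Big).
$$

By (12), the last sum is at most $\eta$. By (9) and (10), the total change is at most $\Gamma$.

*Step 5: the repairs are compatible.* Perform them from left to right. An earlier repair, with index $s^\circ$ in place of $s$, has $s^\circ<g\le u$. It changes cumulative production only at times up to $s^\circ-1$, and the on-set only at times up to $s^\circ$.

Hence, when the current gap is reached, the values $X_t$ for $t\ge u-1$ and the on-set from $u$ onward are still those of $x$. The estimates of Step 4 use nothing else about the current relaxed plan. This completes the proof. ∎

**Proof of Lemma 1.** First take a path. On each arc $(u,v)$, set

$$
X_t=\min\{L_{u-1}+(t-u+1)R,\ L_{v-1}\},\qquad u\le t<v,
$$

and produce nothing before the source. Since $0\le d_t\le R$, we have $X\ge L$. Switch on the nodes of the path other than $N+1$, together with all periods that have positive production.

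An on-period that is not a node of the path follows a full lot, so it has no entry charge. The length of an arc $(u,v)$ covers the holding costs in $[u,v-1]$ and the entry charge at $v$. The last arc is cold, and its term $K$ pays for the first setup. So $V(R)$ is at most the length of the path.

Conversely, choose an optimal plan that minimizes $\sum_tX_t$ among optimal plans. One exists by compactness, and it satisfies $X\ge L$. We claim that $X_{t-1}=L_{t-1}$ for every $t\in O$.

Suppose not. Let $t$ be the last violating period, and let $t_0<t$ be the last earlier period with positive production. Then $X_i>L_i$ for $t_0\le i<t$.

- If $x_t<R$, move a small amount $\varepsilon>0$ of production from $t_0$ to $t$.
- If $x_t=R$, then $X_t>L_t$. Hence $t<N$, and $t+1\notin O$ by the choice of $t$. Switch on $t+1$, which is free because $k=0$ and $x_t$ is full. Then move $\varepsilon$ from $t_0$ to $t+1$.

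In either case the plan remains feasible, and its holding cost falls by at least $h_{t_0}\varepsilon$. Only the entry charge $e_{t_0+1}$ can rise, and it rises by at most $\omega\varepsilon$. The plan thus remains optimal while $\sum_tX_t$ decreases, a contradiction.

By the claim, the first on-period is a source, and $X_t=L_{v-1}$ for $u\le t<v$ whenever $u<v$ are consecutive elements of $O\cup\{N+1\}$. Join these elements by a warm arc if $v\le N$ and $e_v<K$, and by a cold arc otherwise. The length of this path equals the cost of the plan. ∎
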